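# Almost global path following of non-minimum phase underactuated mechanical systems at low speed via immersion and invariance

Claude

*Autonomous unpublished manuscript*

**Summary.** The immersion and invariance solution of the path following problem by Yi, Ortega, Manchester and Siguerdidjane assumes that the internal dynamics can be kept bounded. We prove boundedness instead, from three conditions. Some feedback brakes the plant to an exponentially stable manifold of rest points with compact output fibres. The output can be steered at rest. The error transverse to the path has relative degree two and no zero on the imaginary axis. Then, for a smooth simple closed path in any dimension and every sufficiently low speed, a static feedback keeps all solutions bounded and drives almost all of them to exact forward motion on the path. The zero dynamics may be unstable, and may change stability along the path. An example shows that the speed restriction cannot be removed. For a marine vessel at low speed, under explicit conditions on the output point and the curvature, we obtain convergence from every initial state.

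**Key words:** path following, non-minimum phase systems, immersion and invariance, orbital stabilization

## 1. Introduction

In a path following task the output must reach a given curve and travel along it, with the timing left to the controller. This freedom is known to help with non-minimum phase plants [2]. For underactuated mechanical systems, the main difficulty is usually to bound the coordinates that the output does not see.

Yi, Ortega, Manchester and Siguerdidjane [1] obtain static path following controllers from the immersion and invariance (I&I) approach to orbital stabilization [3]. Their main result, [1, Proposition 4], takes boundedness of the internal coordinates as a hypothesis, called T2. They verify T2 for a linear example and for a minimum phase vessel at low speed, and they suggest that the freedom in the speed may help with non-minimum phase plants. Later vector field designs have similar restrictions: [4] requires input-to-state stable internal dynamics, and the positive result of [5] requires full actuation.

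Unstable zero dynamics have been treated by other means. The timing laws of [6, 7] give practical convergence, for systems whose zero dynamics do not involve output derivatives and under conditions on the path geometry. Exact path following is achieved locally in [8], for the planar vertical take-off and landing (PVTOL) aircraft and a class of curves, and in [9], by dynamic feedback. Output regulation and stable inversion [10, 11] give exact local tracking, typically for hyperbolic zero dynamics. We know of no general result on exact, almost global path following by static feedback when the zero dynamics are unstable. Our contributions are as follows.

- **C1** We replace T2 by a braking assumption and rank conditions at rest points (Assumptions 1 and 2). At every sufficiently low speed, a static feedback then bounds all solutions and gives exact, almost global path following (Proposition 5). The result covers plants for which T2 fails, and plants whose zeros cross the imaginary axis along the path.
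- **C2** We verify the braking assumption for a class of plants with damped unactuated directions. Under a dimension bound, the rank condition at finite nonzero frequencies is generic in this class (Proposition 6).
- **C3** For the vessel of [1], under a nondegeneracy condition on its damping, we treat all but two output points on the centre line. For paths obeying a curvature bound we obtain, at low speed, a *globally* asymptotically stable periodic orbit (Proposition 7).

The result has limits. It is restricted to low speed, which Section 6.2 shows to be unavoidable under our assumptions. The feedback is built from invariant manifolds and is generally not in closed form. We also do not claim that T2 implies our assumptions.

Section 2 states the problem. Section 3 introduces the assumptions and the coordinate on which the design rests, and Section 4 the target dynamics. The main result is in Section 5, examples are in Section 6, and conclusions in Section 7. Three proofs are deferred to appendices.

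**Notations.** $\mathbb S=\mathbb R/2\pi\mathbb Z$. We write $D$ for the Jacobian, $\nabla=D^\top$, $L_f$ for the Lie derivative, $B^\dagger$ for the pseudoinverse, $B^\perp$ for a full-rank left annihilator, and $\|x\|_{\mathcal E}$ for the distance to a set $\mathcal E$. All data are $C^\infty$, submanifolds have no boundary, and boundedness refers to $t\ge0$. A map is proper if preimages of compact sets are compact. The positive constants $K$ and $c_0$ may change from line to line but never depend on the speed parameter $\epsilon$.

## 2. Problem Formulation and Earlier Approach

### 2.1 The path following problem

As in [1], the plant is

$$
\dot q=A(q)M^{-1}(q)p,\qquad \dot p=-A^\top(q)\nabla_qH-R(x)M^{-1}(q)p+G(q)u,\qquad y=h(q), \tag{1}
$$

with $H=\frac12p^\top M^{-1}p+U(q)$, $M>0$, $R+R^\top\ge0$, and $A$, $G$ of full rank. Here $q\in Q=\mathbb R^{n_1}\times\mathbb S^{n_2}$, $n=n_1+n_2$, and $x=(q,p)\in\mathcal X=Q\times\mathbb R^n$. Also $u\in\mathbb R^m$ and $y\in\mathbb R^k$, with $2\le k\le m<n$. Differences of nearby points of $\mathcal X$ are regarded as vectors of $\mathbb R^{2n}$.

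The path is $\mathcal C=\sigma(\mathbb S)$, where $\sigma:\mathbb S\to\mathbb R^k$ is a smooth embedding whose parameterization fixes the desired speed profile. Near $\mathcal C$ we use tubular coordinates $(\vartheta,\Phi)\in\mathbb S\times\mathbb R^{k-1}$ in which $\sigma(\theta)$ is $(\theta,0)$. Let $\mathcal C_x=\{x:h(q)\in\mathcal C\}$.

**Path following problem (PFP).** Find a static state feedback with the following properties.

- **P1** Every solution is bounded.
- **P2** There is a compact invariant manifold $\mathcal M\subset\mathcal C_x$ that is exponentially stable and attracts almost every solution.
- **P3** On $\mathcal M$, $\dot\vartheta>0$.

This is the problem of [1] with two points made precise. The whole of $\mathcal C_x$ cannot be invariant, since it contains states with velocity transverse to the path. Moreover, "almost" cannot be omitted when $Q=\mathbb R^n$; see R5.

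### 2.2 The earlier I&I solution

In [1], $k=2$ and the decoupling matrix $\nabla h^\top AM^{-1}G$ has full rank everywhere. A target vector field is built from an implicit equation of the path and a free speed function $w$. The controller drives to zero the difference between $\dot y$ and this field, and T2 asks that $w$ keep the remaining coordinates bounded.

This design holds the output on the path whatever the internal state is. With exponentially unstable zero dynamics, that can be incompatible with P1 (Section 6.1). We therefore impose the target dynamics on a different quantity: the output value at which the plant would stop if it were braked.

## 3. An I&I Coordinate: the Stopping Point

### 3.1 Assumptions

Given a feedback $u_0$, put $u=u_0(x)+\bar u$ and write (1) as

$$
\dot x=f(x)+g(x)\bar u,\qquad g=\operatorname{col}(0,G). \tag{2}
$$

**Assumption 1 (braking).** There are a smooth feedback $u_0$ and a submanifold $E\subset Q\times\{0\}$, closed in $\mathcal X$, with the following properties.

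(i) $f=0$ on $E$, and at each $e\in E$ the matrix $F=Df(e)$ has $2n-\dim E$ eigenvalues with negative real part.

(ii) All solutions of $\dot x=f(x)$ are bounded. The set $\mathcal B$ of initial states whose solution converges to a point of $E$ has full measure.

(iii) The restriction of $h$ to $E$ is proper.

By (i), $\ker F=T_eE$. Let $\Pi(e)$ be the projector onto $\ker F$ along $\operatorname{Im}F$. Define the weighted transfer matrix

$$
P(e,s)=s(s+1)\,Dh\,(sI-F)^{-1}g .
$$

Since $Dh\,g=0$, it extends continuously to $i\mathbb R\cup\{\infty\}$, with

$$
P(e,0)=Dh\,\Pi g,\qquad P(e,\infty)=Dh\,Fg=\nabla h^\top AM^{-1}G .
$$

**Assumption 2 (rank conditions).**

(i) $\operatorname{rank}P(e,0)=k$ for all $e\in E$.

(ii) $\operatorname{rank}\,[\,P(e,s)\ \ \sigma'(\theta)\,]=k$ whenever $e\in E$, $h(e)=\sigma(\theta)$ and $s\in i\mathbb R\cup\{\infty\}$.

Condition (i) says that constant inputs can move the output of the braked, linearized plant in every direction. It makes $h|_E$ a proper submersion, so $E_{\mathcal C}=E\cap\mathcal C_x$ is a nonempty compact manifold. Condition (ii) says that the transverse error $\Phi(y)$ has relative degree two and no zero on the imaginary axis. Zeros in the open right half-plane are not restricted.

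We use two classical facts; see [14, Theorem 9.1], [15, Theorem 4.1] and [16]. A manifold of equilibria is *normally hyperbolic* if, at each point, the Jacobian induces on the normal space a map with no eigenvalue on the imaginary axis.

- **F1** Let a vector field depend smoothly on $\epsilon$, and let $S$ be a compact normally hyperbolic manifold of equilibria for $\epsilon=0$. For every finite $r$ there is a $C^r$ map on $S\times(-\epsilon_1,\epsilon_1)$ that is the inclusion for $\epsilon=0$ and, for each $\epsilon$, embeds $S$ onto an invariant manifold.
- **F2** A bounded solution that approaches a closed, normally hyperbolic manifold of equilibria converges to one of its points. If every point has an unstable eigenvalue, such solutions fill a null set. If all normal eigenvalues are stable, they fill an open neighbourhood of the manifold, on which the limit depends smoothly on the initial state.

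### 3.2 The stopping point

For $x\in\mathcal B$, let $\rho(x)\in E$ be the limit of the braked solution, and put $Y=h\circ\rho$. By F2, $\mathcal B$ is open and $\rho$ is smooth. Clearly $L_f\rho=0$, and $\rho$ is the identity on $E$. Differentiating these identities on $E$ gives $D\rho=\Pi$. Hence

$$
\dot Y=L_gY\,\bar u\ \text{ on }\mathcal B,\qquad L_gY=P(e,0)\ \text{ on }E. \tag{3}
$$

Under Assumption 2(i), $Y$ is a submersion near $E$. It is then a submersion on all of $\mathcal B$, because it is invariant under the flow of $f$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

**Proposition 1.** Let Assumptions 1 and 2(i) hold, and let $\mathcal O$ be a neighbourhood of $E$. There are an open set $\mathcal U$ with $E\subset\mathcal U\subset\mathcal O\cap\mathcal B$, on which $L_gY$ has rank $k$, and a smooth map $\zeta:\mathcal U\to\mathbb R^{2n}$ vanishing on $E$, such that the tube $\mathcal T=\{x\in\mathcal U:|\zeta|\le1\}$ has the following properties.

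(a) $\mathcal T$ is closed and $Y|_{\mathcal T}$ is proper. On each compact subset of $\mathcal T$,

$$
|x-\rho(x)|\le K|\zeta|,\qquad L_f|\zeta|^2\le-c_0|\zeta|^2 .
$$

(b) Given a smooth $\nu_0:\mathcal U\to\mathbb R^m$, define the smooth feedback

$$
\nu=\chi(|\zeta|^2)\,\nu_0\ \text{ on }\mathcal T,\qquad \nu=0\ \text{ elsewhere}. \tag{4}
$$

Under $\bar u=\epsilon\nu$ with $\epsilon>0$, every solution starting in $\mathcal B$ reaches $\mathcal T$, with $\rho$ constant until then, and does not leave it. If the solution eventually stays in a compact set $\mathcal K\subset\mathcal T$, then

$$
\int^\infty\chi(|\zeta|^2)\,dt=\infty,\qquad \limsup_{t\to\infty}|\zeta|\le K\epsilon, \tag{5}
$$

where $K$ depends on $\mathcal K$ but not on the solution.

*Proof.* The matrix $F-\Pi$ is Hurwitz. Let $S(e)>0$ solve $(F-\Pi)^\top S+S(F-\Pi)=-I$. Near $E$ put $d=x-\rho(x)$, and evaluate $F,\Pi,S$ at $\rho(x)$.

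From $\rho(\rho(x)+d)=\rho(x)$ we get $\Pi d=O(|d|^2)$. Thus $L_fd=f=(F-\Pi)d+O(|d|^2)$ and

$$
L_f(d^\top Sd)=-|d|^2+O(|d|^3),
$$

locally uniformly along $E$. Choose $\mathcal U\subset\mathcal O\cap\mathcal B$ on which $|d|<1$, this derivative is at most $-\frac12|d|^2$, and $L_gY$ has rank $k$.

Since $h|_E$ is proper, a partition of unity gives a smooth $b:\mathbb R^k\to(0,\infty)$ such that $|S^{1/2}(e)d|\le b(h(e))$ implies $|d|<1$ and $e+d\in\mathcal U$. Set $\zeta=S^{1/2}d/b(Y)$. The inequalities in (a) follow from $L_fY=0$.

For a compact $\mathcal Y\subset\mathbb R^k$, the set $\mathcal T\cap Y^{-1}(\mathcal Y)$ is the image under $(e,d)\mapsto e+d$ of the compact set

$$
\{(e,d):\ h(e)\in\mathcal Y,\ |S^{1/2}(e)d|\le b(h(e)),\ \rho(e+d)=e\}.
$$

So $Y|_{\mathcal T}$ is proper. As $|d|<1$, $Y$ is bounded on bounded subsets of $\mathcal T$, so $\mathcal T$ is closed.

For (b), $\nu$ vanishes outside $\mathcal T$ and near its boundary, where $L_f|\zeta|^2<0$. This gives the first claim. On $\mathcal K$, Young's inequality gives

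$$
\tfrac{d}{dt}|\zeta|^2\le-c_0|\zeta|^2+K\epsilon^2\chi ,
$$

which proves the bound on $\limsup|\zeta|$. If $\chi$ were integrable, the same inequality would give $\zeta\to0$. Then $\chi=1$ eventually, a contradiction. ∎

### 3.3 Remarks

**R1** The map $\rho$ is the asymptotic phase of $E$. Replacing the output by a minimum phase one that agrees with it at rest is the idea of statically equivalent outputs [12]. The particular choice $Y$ has no drift, so the target dynamics can be imposed on it exactly.

**R2** Suppose the decoupling matrix has full rank and Assumption 1 holds for a feedback that imposes $\ddot y=-\dot y$, as it does when the internal dynamics settle exponentially. If $\bar u$ is added to this feedback, $P(e,s)$ equals the decoupling matrix for every $s$. Assumption 2 is then automatic.

## 4. Definition of the Target Dynamics

The target is the sombrero oscillator of [1], with a potential that has no spurious minima. Such potentials are obtained in the same way for navigation functions [17].

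**Proposition 2.** For suitable tubular coordinates, there are a smooth vector field $\alpha$ on $\mathbb R^k$ and an invariant set $\Sigma$ such that $\dot\xi=\alpha(\xi)$ has the following properties.

(a) Near $\mathcal C$ it reads $\dot\vartheta=1$, $\dot\Phi=-\Phi$.

(b) All solutions are bounded, and a solution converges to $\mathcal C$ if and only if it starts outside $\Sigma$.

(c) $\Sigma$ is a finite union of immersed submanifolds of positive codimension. For $k=2$ it is a single point.

*Proof.* We first find a proper $V_d\ge0$ that equals $\frac12|\Phi|^2$ near $\mathcal C$ and has finitely many other critical points, all nondegenerate and none a local minimum.

For $k=2$, the smooth Schoenflies theorem gives a diffeomorphism $\Psi$ of the plane taking $\mathcal C$ to the unit circle. Take $\Phi=|\Psi|^2-1$ and $V_d=\frac12\Phi^2$. The only other critical point is the nondegenerate maximum $\Psi^{-1}(0)$.

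For $k\ge3$, remove a thin open tube around $\mathcal C$ from a large closed ball. The result is a connected cobordism from the boundary of the tube to a sphere. On a connected cobordism with nonempty incoming boundary, all critical points of index $0$ of a Morse function can be cancelled [18, Theorem 8.1]. Rescale the resulting function and join it, in collars free of critical points, to $\frac12|\Phi|^2$ inside and to a proper increasing radial function outside.

Now choose a metric equal to $d\vartheta^2+|d\Phi|^2$ near $\mathcal C$. Let $\alpha$ be $-\operatorname{grad}V_d$ plus $\partial_\vartheta$ multiplied by a cut-off. The cut-off equals $1$ near $\mathcal C$ and is supported where $V_d=\frac12|\Phi|^2$. Then (a) holds and $\dot V_d=-|\operatorname{grad}V_d|^2$.

By LaSalle's principle, each solution converges to $\mathcal C$ or to one of the other critical points. These are hyperbolic and unstable equilibria. Let $\Sigma$ be the union of their stable manifolds. ∎

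## 5. Main Result

In (4) we take

$$
\nu_0=(L_gY)^\dagger\alpha(Y). \tag{6}
$$

By (3), the feedback $\bar u=\epsilon\nu$ gives $\dot Y=\epsilon\chi\,\alpha(Y)$ in $\mathcal T$. This brings $Y$ to the path, but not yet $y$. We show that a correction of order $\epsilon^2$ removes the remaining error exactly.

### 5.1 The immersion condition

On $E_{\mathcal C}$ we have $\nu=P(e,0)^\dagger\sigma'(\theta)$, where $h(e)=\sigma(\theta)$. The field $\tau=\Pi g\nu$ satisfies $Dh\,\tau=\sigma'(\theta)$, so it is tangent to $E_{\mathcal C}$.

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $r$ be finite. For small $|\epsilon|$ there are maps $\pi(\cdot,\epsilon):E_{\mathcal C}\to\mathcal C_x$ and $c(\cdot,\epsilon):E_{\mathcal C}\to\mathbb R^m$, and vector fields $\tau_\epsilon$ on $E_{\mathcal C}$, all $C^r$ in $(e,\epsilon)$, such that

$$
f(\pi)+g(\pi)c=\epsilon\,D_e\pi\;\tau_\epsilon, \tag{7}
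$$

with $\pi(e,0)=e$, $\tau_0=\tau$ and $c=\epsilon\nu(e)+O(\epsilon^2)$.

The proof is in Appendix A.

### 5.2 The attractivity condition

The next statement is formulated for a general submanifold $\Gamma$, because it is used again for the vessel.

**Proposition 4.** Let Assumptions 1 and 2(i) hold, let $r\ge1$, and let $\nu$ be of the form (4). Let $z$ be a smooth submersion from an open subset of $E$ to a Euclidean space, with $\{|z|\le a\}$ compact for small $a$. Put $\Gamma=z^{-1}(0)$, and suppose that

$$
z^\top Dz\,\Pi g\nu=-|z|^2\quad\text{near }\Gamma\text{ in }E. \tag{8}
$$

Let $\pi$ and $c$ be $C^{r+4}$ maps on $\Gamma\times(-\epsilon_1,\epsilon_1)$ with $\pi(e,0)=e$ and $c=\epsilon\nu(e)+O(\epsilon^2)$. Suppose that $f(\pi)+g(\pi)c$ is tangent to $\mathcal M_\epsilon=\pi(\Gamma,\epsilon)$.

Then, for a sufficiently small $a>0$, the set

$$
\mathcal V=\{x\in\mathcal T:\ |z(\rho(x))|^2+|\zeta(x)|^2\le a\}
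$$

is a compact neighbourhood of $\Gamma$, and there is a $C^r$ map $\mu(x,\epsilon)$, vanishing outside $\mathcal V$, with the following property. For all small $\epsilon>0$, the feedback $\bar u=\epsilon\nu+\epsilon^2\mu$ equals $c$ on $\mathcal M_\epsilon$, makes $\mathcal V$ positively invariant, and gives

$$
\|x(t)\|_{\mathcal M_\epsilon}\le Ke^{-\epsilon t/2}\|x(0)\|_{\mathcal M_\epsilon},\qquad x(0)\in\mathcal V. \tag{9}
$$

*Proof.* Put $\psi=z\circ\rho$ and $W=|\psi|^2+|\zeta|^2$. By Proposition 1(a), the sets $\mathcal V$ are compact for small $a$ and shrink to $\Gamma$. Fix $a<\frac14$ so that (8) holds on $\rho(\mathcal V)$ and the nearest-point map $\mathrm{pr}$ onto $\Gamma$ is smooth near $\mathcal V$. On $\mathcal V$, $W$ is bounded above and below by positive multiples of $\|x\|_\Gamma^2$.

Reparameterize $\Gamma$ so that $\mathrm{pr}(\pi(e,\epsilon))=e$. This moves $e$ by $O(\epsilon)$ and preserves the hypotheses. Let $\chi_1$ be a cut-off that is supported in the interior of $\mathcal V$ and equals $1$ near $\Gamma$. With $e=\mathrm{pr}(x)$, define

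$$
\mu=\chi_1(x)\,\frac{c(e,\epsilon)-\epsilon\nu(\pi(e,\epsilon))}{\epsilon^2},\qquad \Theta_\epsilon(x)=x+\chi_1(x)\,[\pi(e,\epsilon)-e].
$$

The numerator is $O(\epsilon^2)$, so $\mu$ is $C^{r+2}$ up to $\epsilon=0$. For small $\epsilon$ the feedback equals $c$ on $\mathcal M_\epsilon$, which is therefore invariant. Moreover, $\Theta_\epsilon$ is a diffeomorphism that maps $\mathcal V$ onto itself and $\Gamma$ onto $\mathcal M_\epsilon$.

Pull the closed loop back by $\Theta_\epsilon$. The result is $f+\epsilon f_1+\epsilon^2f_2(\cdot,\epsilon)$, where $f_1$ and $f_2$ are $C^1$ and

$$
f_1=g\nu+Df\,\Theta'-D\Theta'\,f,\qquad \Theta'=\partial_\epsilon\Theta_\epsilon|_{\epsilon=0}.
$$

The pulled-back field is tangent to $\Gamma$ for every $\epsilon$, and hence so are $f_1$ and $f_2$. Consequently $D\psi f_2$, $D\zeta f_1$ and $D\zeta f_2$ vanish on $\Gamma$ and are $O(|\psi|+|\zeta|)$.

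On $E$ we have $D\psi=Dz\,\Pi$, $f=0$ and $\Pi F=0$, so $D\psi f_1=Dz\,\Pi g\nu$. Comparing $x$ with $\rho(x)$ and using (8),

$$
\psi^\top D\psi\,f_1=-|\psi|^2+O(|\psi||\zeta|).
$$

Since $L_f\psi=0$, Proposition 1(a) now yields

$$
\dot W\le-2\epsilon|\psi|^2-c_0|\zeta|^2+K\epsilon|\zeta|(|\psi|+|\zeta|)+K\epsilon^2W .
$$

We have $K\epsilon|\zeta||\psi|\le\frac{c_0}2|\zeta|^2+\frac{K^2\epsilon^2}{2c_0}|\psi|^2$. Thus $\dot W\le-\epsilon W$ on $\mathcal V$ for small $\epsilon$. Applying $\Theta_\epsilon$ gives the claims. ∎

### 5.3 Construction of the I&I controller

**Proposition 5 (main result).** Let the plant (1) and the path $\mathcal C$ satisfy Assumptions 1 and 2, and let $r\ge1$ be finite. There are $\epsilon_0>0$ and a map $\mu$ such that, for every $\epsilon\in(0,\epsilon_0)$, the globally defined $C^r$ static feedback

$$
u=u_0(x)+\epsilon\,\nu(x)+\epsilon^2\mu(x,\epsilon), \tag{10}
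$$

with $\nu$ given by (4) and (6), solves the PFP. More precisely:

(a) Every solution is bounded.

(b) A compact manifold $\mathcal M_\epsilon\subset\mathcal C_x$, diffeomorphic to $E_{\mathcal C}$, is invariant. It satisfies (9) on a neighbourhood $\mathcal V$ that does not depend on $\epsilon$.

(c) The domain of attraction of $\mathcal M_\epsilon$ is exactly $\mathcal B\setminus Y^{-1}(\Sigma)$, which has full measure. For $k=2$, $Y^{-1}(\Sigma)$ is a submanifold of codimension two.

(d) On $\mathcal M_\epsilon$, $|\dot\vartheta-\epsilon|\le K\epsilon^2$.

*Proof.* Take $z=\Phi\circ h$ on $E$, so that $\Gamma=E_{\mathcal C}$. By (3), (6) and Proposition 2(a), $Dz\,\Pi g\nu=-z$ near $\Gamma$. Proposition 3, with $r+4$ in place of $r$, supplies $\pi$ and $c$. Proposition 4 then gives $\mu$, $\mathcal V$ and (b). We take $a$ so small that $\{|\Phi|^2\le a\}$ misses $\Sigma$. By (7), on $\mathcal M_\epsilon$,

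$$
\dot\vartheta=\epsilon\,D\vartheta\,Dh\,\tau+O(\epsilon^2)=\epsilon+O(\epsilon^2),
$$

which is (d).

A solution that meets $\mathcal V$ stays there and converges to $\mathcal M_\epsilon$. Until it meets $\mathcal V$, it solves the nominal system $\dot x=f+\epsilon g\nu$. It remains to show that nominal solutions are bounded, and to decide which of them meet $\mathcal V$.

If $x(0)\notin\mathcal B$, the nominal solution is the braked one. It is bounded by Assumption 1 and never enters $\mathcal B\supset\mathcal V$.

If $x(0)\in\mathcal B$, the solution reaches $\mathcal T$ at some time $t_0$, with $Y$ unchanged, and remains in $\mathcal T$. From then on,

$$
Y(t)=\xi\Big(\epsilon\int_{t_0}^t\chi\,dt'\Big),
$$

where $\xi$ is the solution of the target dynamics starting at $Y(x(0))$. Thus $Y$ is bounded. Since $Y|_{\mathcal T}$ is proper, so is $x$. This proves (a).

If $Y(x(0))\in\Sigma$, then $Y$ stays in $\Sigma$ and the solution never meets $\mathcal V$. Otherwise $Y(t)$ converges to $\mathcal C$, by the first part of (5). The solution then eventually stays in the compact set $\mathcal T\cap\{|\Phi(Y)|^2\le a\}$, which depends neither on the solution nor on $\epsilon$. By the second part of (5),

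$$
\limsup_{t\to\infty}\big(|\Phi(Y)|^2+|\zeta|^2\big)\le K^2\epsilon^2<a
$$

for small $\epsilon_0$, so the solution meets $\mathcal V$. Finally, $Y$ is a submersion, so Proposition 2(c) gives the remaining claims in (c). ∎

### 5.4 Plants with damped unactuated directions

For many plants, Assumption 1 can be read from the data in (1). Consider the following conditions.

- **D1** There is a function $U_d\ge0$ with $G^\perp A^\top\nabla(U-U_d)=0$.
- **D2** $v^\top R(x)v>0$ for every nonzero $v\in\ker G^\top(q)$.
- **D3** $A,M,R,G,U_d$ are invariant under a discrete group $\mathcal L$ of translations of $Q$, and $U_d$ is proper on $Q/\mathcal L$. The critical points of $U_d$ form manifolds on whose normal spaces the Hessian is nondegenerate. Its local minima are its zeros, which form a manifold $E_0$, and $h|_{E_0}$ is proper.

The case $U_d=0$, $E_0=Q$ describes vehicles. A nonzero $U_d$ accounts for elastic or hanging parts.

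**Proposition 6.** Let D1–D3 hold.

(a) Assumption 1 holds with $E=E_0\times\{0\}$ and

$$
u_0=G^\dagger A^\top\nabla(U-U_d)-G^\top M^{-1}p .
$$

If $U_d$ has no critical points outside $E_0$, then $\mathcal B=\mathcal X$.

(b) Put $K_d=A^\top\nabla^2U_dA$ and $R_0=R(q,0)+GG^\top$, and let the columns of $N_0$ be a basis of $\ker K_d$. Then

$$
P(e,0)=\nabla h^\top AN_0\,(N_0^\top R_0N_0)^{-1}N_0^\top G .
$$

(c) Suppose that $h|_{E_0}$ is a submersion and $\dim E\le2m-k+1$, and fix the path. For almost every pair $(M',R')$ of constant symmetric positive definite matrices, the plant with $M+M'$ and $R+R'$ satisfies Assumption 2(ii) at all $s\in i\mathbb R\setminus\{0\}$.

The proof is in Appendix B.

### 5.5 Remarks

**R3** Slow invariant manifolds are a standard tool in the control of flexible robots [13], and (7) is a regulator equation in the sense of [10]. The difference here is that the timing $\tau_\epsilon$ is an unknown too. This is why the column $\sigma'$ appears in Assumption 2(ii), and why $P(e,s)$ itself may lose rank on the imaginary axis. The freedom in the speed is used as anticipated in [1, Remark R2].

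**R4** We need no implicit equation of the path and no coordinates complementary to $y$. The decoupling condition concerns only the transverse error, at rest points on the path. For $k=3$ the path may be knotted.

**R5** When $Q=\mathbb R^n$, codimension two in Proposition 5(c) is optimal. The obstruction is the one behind [19, 20]. Suppose that P2 and P3 hold, and that the complement of the domain of attraction lies in countably many submanifolds of codimension at least three.

By P3 and compactness, $\vartheta$ has no continuous real lift on $\mathcal M$. So some loop in $\mathcal M$ has nonzero degree under $\vartheta$. Span it by a disc that, by transversality, lies in the domain of attraction. The flow carries the disc into the region where $\vartheta$ is defined, while its boundary stays in $\mathcal M$. Hence the degree is zero, a contradiction.

## 6. Examples

### 6.1 A motivating example

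Let $Q=\mathbb R^3$, $A=M=I$ and $U=\frac12(q_3-q_1)^2$, with

$$
G=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad R=\begin{bmatrix}1&0&-\varrho\\0&1&-1\\ \varrho&1&1\end{bmatrix},\qquad y=\begin{bmatrix}\frac12(q_1+q_3)\\ q_2\end{bmatrix},
$$

where $\varrho(q_2)$ is smooth and $2\pi$-periodic. Conditions D1–D3 hold with $U_d=U$, and $\mathcal B=\mathcal X$. For $N_0=[\,(1,0,1)^\top\ (0,1,0)^\top]$ we get $P(e,0)=(N_0^\top R_0N_0)^{-1}$. Also $P(e,\infty)=\operatorname{diag}(\frac12,1)$.

The unactuated equation is

$$
\ddot q_3+(1-\varrho)\dot q_3+2q_3=2y_1-2\varrho\dot y_1-\dot y_2 .
$$

On the imaginary axis, $P$ therefore loses rank only when $\varrho=1$ and $s=\pm i\sqrt2$. Its image is then the complex line $2(1-s)y_1=sy_2$, which contains no nonzero real vector. So Assumption 2 holds, and Proposition 5 applies to every smooth Jordan curve and every $\varrho$.

For $\varrho=1+\sin q_2$, two zeros cross the imaginary axis whenever $y_2$ crosses a multiple of $\pi$. The zero dynamics are then not hyperbolic.

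For $\varrho\equiv4$, the variable $\eta=\dot q_3-2q_3+8y_1+y_2$ obeys $\dot\eta=\eta-6y_1-y_2$. It diverges whenever $y$ stays on $\mathcal C$ and $|\eta(0)|>\max_{\mathcal C}|6y_1+y_2|$. In [1], the off-the-manifold coordinate is used as a coordinate in place of $\dot y$. When it vanishes and $y\in\mathcal C$, the output stays on $\mathcal C$ for arbitrary $(q_3,\dot q_3)$. Hence T2 fails for every speed function $w$ that admits this change of coordinates.

### 6.2 Two restrictions that cannot be dropped

Take $Q=\mathbb R^2\times\mathbb S$, $A=M=I$, $U=0$ and $y=(q_1,q_2)$, and let $e_1,e_2,e_3$ be the standard basis. Both plants below satisfy D1–D3 and have decoupling matrix $I_2$.

*Low speed.* Let $G=[\,e_1\ e_2\,]$ and $R=I+(1+p_3^2)(\bar pe_3^\top-e_3\bar p^\top)$, where $\bar p=(p_1,p_2,0)^\top$. Then $P=\frac{s+1}{s+2}I_2$, so Assumption 2 holds for every path. However, $\dot p_3=-p_3+(1+p_3^2)|\dot y|^2$, which gives

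$$
\tfrac d{dt}\arctan p_3\ge|\dot y|^2-\tfrac12 .
$$

Under any control, the long-run mean of $|\dot y|^2$ along a solution defined for all $t\ge0$ is at most $\frac12$.

*The rank conditions at $s=0$.* Let

$$
G=[\,e_1-e_3\ \ e_2\,],\qquad R=\begin{bmatrix}2&0&-1\\0&1&p_2\\-1&-p_2&1\end{bmatrix}.
$$

The linearized unactuated equation is $\ddot q_3=-\ddot y_1-\dot y_1$, so $P(e,s)$ is nonsingular for all $s\in i\mathbb R\setminus\{0\}$. Yet for every input,

$$
\tfrac d{dt}(q_1+p_1+p_3)=\dot y_2^2 .
$$

Under P2 and P3, each lap on $\mathcal M$ would take bounded time and would increase $q_1+p_1+p_3$ by at least a fixed amount. This contradicts compactness, so the PFP has no solution for any path.

### 6.3 The PVTOL aircraft

With the roll angle $q_3$ measured in $\mathbb R$ and $\gamma>0$, the model is

$$
\ddot q_1=-u_1\sin q_3+\gamma u_2\cos q_3,\qquad \ddot q_2=u_1\cos q_3+\gamma u_2\sin q_3-1,\qquad \ddot q_3=u_2 .
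$$

The output is the centre of mass $y=(q_1,q_2)$. The usual flat coordinates $b_1=q_1-\gamma\sin q_3$ and $b_2=q_2+\gamma\cos q_3$ satisfy

$$
\ddot b_1=-T\sin q_3,\qquad \ddot b_2=T\cos q_3-1,\qquad T=u_1-\gamma\dot q_3^2 .
$$

To brake, choose $T=1-\frac12\tanh\dot b_2$. Choose $u_2$ so that $\eta=q_3-\tanh\dot b_1$ obeys $\ddot\eta+2\dot\eta+\eta=0$. Then $\eta\to0$. Since $\frac12<T<\frac32$, we get in turn $\dot b_1\to0$, $q_3\to0$ and $\dot b_2\to0$.

The linearization in $(\dot b_1,\dot b_2,\eta,\dot\eta)$ is block triangular and Hurwitz, so the convergence is exponential and the position converges too. Assumption 1 thus holds with $E=\{q_3=0,\ p=0\}$ and $\mathcal B=\mathcal X$.

Every uniform translation is produced by a constant $\bar u$, so $P(e,0)$ is nonsingular. The decoupling matrix is nonsingular, and the zeros are $\pm1/\sqrt\gamma$. By Proposition 5, the centre of mass follows any smooth Jordan curve at low speed, from all initial states outside a submanifold of codimension two.

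### 6.4 Marine surface vessels

We use the model of [1, Section 6.2]. Here $Q=\mathbb R^2\times\mathbb S$, $U=0$, $A$ is the rotation by the heading $q_3$, and $v=M^{-1}p$ is the body velocity. The matrix $R$ is the sum of a skew-symmetric Coriolis matrix, which vanishes at rest, and a damping matrix $(d_{ij})$ with positive definite symmetric part. The inertia and damping matrices are constant and decouple surge from sway and yaw. The input satisfies $M^{-1}Gu=(u_1,0,u_2)^\top$.

With $m_0=m_{22}m_{33}-m_{23}^2$, the linearized sway equation is

$$
\dot v_2=\delta_2v_3-\delta_4v_2,\qquad \delta_2=\frac{d_{33}m_{23}-d_{23}m_{33}}{m_0},\qquad \delta_4=\frac{d_{22}m_{33}-d_{32}m_{23}}{m_0}.
$$

The output is the hand position [21], $y=(q_1,q_2)+\ell\,\mathbf e(q_3)$, where $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. We assume $\delta_4\neq0$ and put $\ell_*=\ell+\delta_2/\delta_4$. The result in [1] requires $\ell>0$, $\ell_*>0$ and low speed.

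**Proposition 7.** Let $\delta_4$, $\ell$ and $\ell_*$ be nonzero, and let $\mathcal C$ be a smooth Jordan curve.

(a) The conclusions of Proposition 5 hold, with $\mathcal B=\mathcal X$.

(b) Suppose that the curvature of $\mathcal C$ satisfies $|\ell_*\kappa|<1$. Fix a direction of travel and a finite $r\ge1$. For every small $\epsilon>0$ there is a $C^r$ static feedback whose closed loop has a periodic orbit in $\mathcal C_x$, along which $y$ moves forward with speed of order $\epsilon$. This orbit is exponentially stable and attracts *every* solution.

*Proof.* (a) Conditions D1–D3 hold with $U_d=0$. The decoupling matrix has determinant $\ell$. For finite $s\in i\mathbb R$, the matrix $P(e,s)$ is singular only if some $v\ne0$ satisfies

$$
v_1=0,\qquad v_2+\ell v_3=0,\qquad (s+\delta_4)v_2=\delta_2v_3 .
$$

This forces $s=-\delta_4\ell_*/\ell$, which is real and nonzero. Hence Assumption 2 holds.

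(b) Appendix C provides a smooth $\nu_E:E\to\mathbb R^2$ and a proper submersion $z:E\to\mathbb R^2$ with the following properties.

- The identity (8) holds on all of $E$, with $\nu_E$ in place of $\nu$.
- For a suitable parameterization $\sigma$ in the chosen direction, $\Gamma=z^{-1}(0)$ is a hyperbolic periodic orbit of the field $\tau$ of Section 5.1.
- On $\Gamma$, $\nu_E=P(e,0)^{-1}\sigma'$.

By the implicit function theorem for the return map, $\Gamma$ continues to a periodic orbit of $\tau_\epsilon$ that is as smooth in $\epsilon$ as we require. Restricting the maps $\pi$ and $c$ of Proposition 3 to this orbit gives the data needed in Proposition 4.

Put $\nu_0=\nu_E\circ\rho$ and $\psi=z\circ\rho$. On $E$ we have $L_{g\nu_0}|\psi|^2=-2|\psi|^2$. So

$$
\mathcal O=\{|\psi|<1\}\cup\{L_{g\nu_0}|\psi|^2<-1\}
$$

is a neighbourhood of $E$. Apply Proposition 1 with this $\mathcal O$ and this $\nu_0$, and then Proposition 4. It remains to show that every nominal solution meets $\mathcal V$.

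Each nominal solution enters $\mathcal T$. There $\frac d{dt}|\psi|^2\le-\epsilon\chi$ whenever $|\psi|\ge1$, so the solution is bounded. By the first part of (5), it enters the fixed compact set $\mathcal T\cap\{|\psi|\le1\}$, and it stays there.

By the second part of (5), $\limsup|\zeta|\le K\epsilon$, so $\chi=1$ eventually when $\epsilon$ is small. Then

$$
\tfrac d{dt}|\psi|^2\le\epsilon\,(-2|\psi|^2+K|\zeta|),
$$

and hence $\limsup|\psi|^2\le K\epsilon$. For small $\epsilon$ the solution therefore meets $\mathcal V$. ∎

**R6** Part (b) does not contradict R5, because the heading makes the state space homotopy equivalent to a circle. Earlier global results add a dynamic path variable [20, 22], or treat the kinematic unicycle on a circle [23]. Part (b) uses no controller state, applies to the full vessel dynamics, and allows nonconvex paths.

## 7. Concluding Remarks

For plants satisfying Assumptions 1 and 2, bounded internal dynamics at low speed follow from the design and need not be assumed. The target oscillator is imposed on the stopping point, and a correction of second order in the speed makes the path following exact.

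Two questions remain open. We do not know whether Assumption 2(ii) can be dropped at finite nonzero frequencies. We also give no explicit value of $\epsilon_0$, which would be useful for particular plants.

## Appendix A. Proof of Proposition 3

Put $\varphi=\Phi\circ h$, and at $e\in E_{\mathcal C}$ write $C=D\varphi(e)$. Then $Cg=0$ and $T_eE_{\mathcal C}=\ker F\cap\ker C$. The kernel of $D\Phi$ is spanned by $\sigma'$. So Assumption 2(ii) says that the matrices

$$
C\Pi g,\qquad CFg,\qquad C(i\omega I-F)^{-1}g\quad(\omega\in\mathbb R\setminus\{0\})
$$

are onto.

**Motions on the path.** The matrix $\Lambda=L_gL_f\varphi$ equals $CFg$ on $E_{\mathcal C}$, so it has full row rank nearby. Together with $Cg=0$, this shows that

$$
\mathcal Z=\{\varphi=0,\ L_f\varphi=0\}\subset\mathcal C_x
$$

is a submanifold near $E_{\mathcal C}$, with $T_e\mathcal Z=\ker C\cap\ker CF$.

Let $u_Z=-\Lambda^\dagger L_f^2\varphi$ and $N=I-\Lambda^\dagger\Lambda$. Every input of the form $\bar u=u_Z+Na$ is such that $f+g\bar u$ is tangent to $\mathcal Z$. On $E_{\mathcal C}$, $u_Z=0$ and $Du_Z=-\Lambda^\dagger CF^2$. Put $F_Z=F+g\,Du_Z$, which vanishes on $T_eE_{\mathcal C}$.

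If $\xi$ and $F\xi+gu$ both lie in $T_e\mathcal Z$, then $CF^2\xi+\Lambda u=0$. Therefore

$$
u=Du_Z\,\xi+Nu,\qquad F\xi+gu=F_Z\xi+gNu . \tag{11}
$$

Let $\mathcal N_e$ be the orthogonal complement of $T_eE_{\mathcal C}$ in $T_e\mathcal Z$, and let $J$ be the orthogonal projector of $\mathbb R^{2n}$ onto $\mathcal N_e$. Put $\bar A=JF_ZJ$ and $\bar B=JgN$.

**A rank condition.** We claim that $[\,i\omega I-\bar A\ \ \bar B\,]$ maps onto the complexification of $\mathcal N_e$ for every real $\omega$. Given $d\in T_e\mathcal Z$, we solve

$$
(i\omega I-F)\xi-gu+t=d,\qquad C\xi=0,\qquad t\in T_eE_{\mathcal C}. \tag{12}
$$

For $\omega\ne0$, take $t=0$ and choose $u$ with $C(i\omega I-F)^{-1}(d+gu)=0$.

For $\omega=0$, choose $u$ with $C\Pi(d+gu)=0$ and take $t=\Pi(d+gu)$. Then $d+gu-t\in\operatorname{Im}F$, so the first equation has a solution $\xi$. Since $C$ maps $\ker F$ onto $\mathbb R^{k-1}$, we may add an element of $\ker F$ to obtain $C\xi=0$.

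In both cases, multiplying the first equation by $C$ gives $CF\xi=0$. Thus $\xi$ and $F\xi+gu=i\omega\xi+t-d$ lie in $T_e\mathcal Z$. By (11), $(i\omega I-\bar A)J\xi-\bar Bu=Jd$, which proves the claim.

In the case $\omega=0$, $d=0$ we may take $u=\nu(e)$ and $t=\tau(e)$. This gives a unique $\pi_1(e)\in\mathcal N_e$ with $F\pi_1+g\nu=\tau$. It is smooth in $e$, since $F$ is injective on $\mathcal N_e$. By (11),

$$
\nu=Du_Z\,\pi_1+N\nu,\qquad F_Z\pi_1+gN\nu=\tau,\qquad \bar A\pi_1+\bar B\nu=0 . \tag{13}
$$

**An auxiliary system.** The matrix $\bar A$ need not be hyperbolic. We therefore adjoin a costate, as in linear-quadratic control. It serves only to construct $\pi$ and is not part of the controller. On $\mathcal Z\times\mathbb R^{2n}$, near $E_{\mathcal C}\times\{0\}$, consider

$$
\begin{aligned}
\dot x&=f(x)+g(x)\big[u_Z(x)+N(x)(\epsilon\nu-\bar B^\top\lambda)\big],\\
\dot\lambda&=-J(x-e)+\epsilon\pi_1-\bar A^\top\lambda-(I-J)\lambda .
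\end{aligned} \tag{14}
$$

Here $e=\mathrm{pr}(x)$ is the nearest point of $E_{\mathcal C}$, and $\nu,\pi_1,J,\bar A,\bar B$ are evaluated at $e$.

For $\epsilon=0$, the set $E_{\mathcal C}\times\{0\}$ consists of equilibria. The normal linearization is the direct sum of $-I$ on $\mathcal N_e^\perp$ and

$$
\mathcal H=\begin{bmatrix}\bar A&-\bar B\bar B^\top\\-I&-\bar A^\top\end{bmatrix}\quad\text{on }\mathcal N_e\times\mathcal N_e .
$$

Suppose that $\mathcal H(\xi,\lambda)=i\omega(\xi,\lambda)$. Then $(i\omega I-\bar A)^*\lambda=\xi$ and $(i\omega I-\bar A)\xi=-\bar B\bar B^\top\lambda$. Hence $|\xi|^2=-|\bar B^\top\lambda|^2$, so $\xi=0$ and $\bar B^\top\lambda=0$. The rank condition gives $\lambda=0$. The manifold of equilibria is thus normally hyperbolic.

By F1, (14) has invariant manifolds parameterized by $(\pi(e,\epsilon),\lambda(e,\epsilon))$, with any prescribed finite smoothness. We normalize them so that $\mathrm{pr}(\pi(e,\epsilon))=e$. The induced vector field on $E_{\mathcal C}$ vanishes for $\epsilon=0$, so it has the form $\epsilon\tau_\epsilon$. Let $c$ be the bracket in (14), evaluated on the invariant manifold. Then (7) holds, and $\pi$ takes values in $\mathcal Z\subset\mathcal C_x$.

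**First-order terms.** Let primes denote $\partial_\epsilon$ at $\epsilon=0$. The normalization gives $\pi'\in\mathcal N_e$. Differentiating the invariance equations yields

$$
\tau_0=F_Z\pi'+gN(\nu-\bar B^\top\lambda'),\qquad 0=-\pi'+\pi_1-\bar A^\top\lambda'-(I-J)\lambda' .
$$

Apply $J$ to the first equation and use (13). We find that $(\pi'-\pi_1,\lambda')$ lies in the kernel of the normal linearization. Hence $\pi'=\pi_1$ and $\lambda'=0$. By (13) again, $\tau_0=\tau$ and $c'=Du_Z\,\pi_1+N\nu=\nu$. ∎

## Appendix B. Proof of Proposition 6

(a) By D1, the braked plant is (1) with $U$ replaced by $U_d$ and $R$ by $R+GG^\top$. By D2, its energy decreases strictly while $p\ne0$. By D3, the energy is proper on $(Q/\mathcal L)\times\mathbb R^n$. LaSalle's principle shows that every solution on this quotient approaches a critical manifold of $U_d$, with $p\to0$.

At a critical point, write the variation of $q$ as $A\xi$. The linearization is

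$$
M\ddot\xi+R_0\dot\xi+K_d\xi=G\bar u,\qquad R_0+R_0^\top>0 . \tag{15}
$$

Take $\bar u=0$. The form $\frac12\dot\xi^\top M\dot\xi+\frac12\xi^\top K_d\xi$ is well defined modulo $\xi\in\ker K_d$, that is, on the normal space. Its derivative is $-\dot\xi^\top R_0\dot\xi$.

Along a periodic or constant solution of the normal system the form is constant. This forces $\dot\xi=0$ and $K_d\xi=0$. So there is no normal eigenvalue on the imaginary axis.

On $E_0$ the form is positive definite, so all normal eigenvalues are stable. At the other critical points it takes negative values. A solution starting at such a value cannot tend to zero, so some eigenvalue is unstable.

By F2, every solution on the quotient converges to a point, and almost every solution converges to a point of $E$. The same holds for their lifts to $\mathcal X$. This proves (a).

(b) Under a constant input, $\dot\xi$ tends to a vector $v\in\ker K_d$. Multiplying (15) by $N_0^\top$ gives $N_0^\top R_0v=N_0^\top G\bar u$. Since $P(e,0)\bar u=\nabla h^\top Av$, the formula follows.

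(c) Adding $M'$ and $R'$ preserves D1–D3 and leaves $E$ unchanged. Put

$$
\Delta=(M+M')s^2+(R_0+R')s+K_d,\qquad C_0=D\Phi\,\nabla h^\top A .
$$

The matrix $C_0$ has rank $k-1$. Suppose Assumption 2(ii) fails at $s=i\omega\ne0$. Then $\beta^\top C_0\Delta^{-1}G=0$ for some complex $\beta\ne0$. The nonzero row $\lambda^\top=\beta^\top C_0\Delta^{-1}$ satisfies

$$
\lambda^\top G=0,\qquad \lambda^\top\Delta=0\ \text{ on }\ker C_0 . \tag{16}
$$

Consider triples $(e,\omega,[\lambda])$ with $e\in E_{\mathcal C}$, $\omega\neq0$, and $[\lambda]$ a complex line annihilating $G$. They form a manifold of real dimension

$$
(\dim E-k+1)+1+2(n-m-1)=\dim E-k+2(n-m).
$$

As $M'$ and $R'$ range over real symmetric matrices, $-\omega^2M'+i\omega R'$ ranges over all complex symmetric matrices. Its product with $\lambda\ne0$ therefore ranges over $\mathbb C^n$. So the second condition in (16) consists of $2(n-k+1)$ independent real equations on $(M',R')$.

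When $\dim E\le2m-k+1$, the equations outnumber the dimension of the triples. Their solution manifold then has smaller dimension than the space of pairs $(M',R')$, and its projection to that space is a null set. ∎

## Appendix C. A Global Kinematic Feedback for the Vessel

By Proposition 6(b), the image of $\Pi g$ consists of the body velocities with $\delta_4v_2=\delta_2v_3$. On $E$ use the coordinates $\phi=q_3$ and $b=y-\ell_*\mathbf e(\phi)$. Thus $b$ is the rest position of the zero-sideslip point of [24]. Let $\mathbf e^\perp=(-\sin\phi,\cos\phi)$. The image of $\Pi g$ becomes the contact distribution of the unicycle,

$$
\mathcal D=\ker(\mathbf e^\perp\cdot db).
$$

**A closed orbit over the path.** Parameterize $\mathcal C$ by arc length in the chosen direction, with tangent angle $\gamma$ and curvature $\kappa=\gamma'$. Let $\lambda=t\ell_*$ with $0<t\le1$. The curve $\phi=\gamma-\beta$, $b=\sigma-\lambda\mathbf e(\phi)$ is tangent to $\mathcal D$ if and only if

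$$
\beta'=\kappa-\lambda^{-1}\sin\beta . \tag{17}
$$

In that case $b'=\cos\beta\,\mathbf e(\phi)$. Equation (17) is the classical bicycle equation [25].

Take $\beta_0<\pi/2$ with $\sin\beta_0>|\lambda|\max|\kappa|$. The return map of (17), or its inverse if $\lambda<0$, sends $[-\beta_0,\beta_0]$ into itself. Its derivative there is $\exp(-\int\cos\beta/|\lambda|)<1$.

Hence (17) has a unique periodic solution with $|\beta|<\pi/2$. It is hyperbolic, depends smoothly on $\lambda$, and satisfies $|\sin\beta|\le|\lambda|\max|\kappa|$. The corresponding closed curves $\Gamma_\lambda$ are tangent to $\mathcal D$. They are embedded, because $b+\lambda\mathbf e(\phi)=\sigma$ is an embedding.

Put $\Gamma=\Gamma_{\ell_*}$. The orbits of $\tau$ on $E_{\mathcal C}$ are the solutions of (17) with $\lambda=\ell_*$. So $\Gamma$ is a hyperbolic periodic orbit of $\tau$, for every parameterization of $\mathcal C$ in the chosen direction.

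**Reduction to a circle.** For small $|\lambda|$, the curve $b$ is $C^1$-close to $\sigma$. It is therefore a smooth Jordan curve with unit tangent $\mathbf e(\phi)$. Let $\Psi$ be a diffeomorphism of the plane taking it to the counterclockwise unit circle. The lift

$$
(b,\mathbf e)\mapsto\big(\Psi(b),\,D\Psi\,\mathbf e/|D\Psi\,\mathbf e|\big)
$$

preserves $\mathcal D$ and takes $\Gamma_\lambda$ to $\{b=-\mathbf e^\perp(\phi)\}$.

By the Legendrian isotopy extension theorem [26, Theorem 2.6.2], a smooth isotopy of embedded closed curves tangent to a contact distribution extends to an ambient isotopy preserving that distribution. Apply it to the family joining $\Gamma$ to $\Gamma_\lambda$, and compose with the lift of $\Psi$. We obtain global coordinates on $E$, again called $(b,\phi)$, in which $\mathcal D$ has the same form and $\Gamma=\{b=-\mathbf e^\perp(\phi)\}$, oriented by increasing $\phi$.

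**The feedback.** Put $a_1=b\cdot\mathbf e$ and $a_2=b\cdot\mathbf e^\perp+1$. Consider the vector field

$$
\dot\phi=1,\qquad \dot b=(1-2a_1+a_2)\,\mathbf e(\phi).
$$

It is tangent to $\mathcal D$, so it equals $\Pi g\nu_E$ for a unique smooth $\nu_E$. Along it, $\dot a_1=2a_2-2a_1$ and $\dot a_2=-a_1$.

The map $z=(a_2,\,a_2-a_1)$ is a proper submersion with $z^{-1}(0)=\Gamma$, and

$$
\dot z_1=-z_1+z_2,\qquad \dot z_2=-z_1-z_2 .
$$

Thus $z^\top\dot z=-|z|^2$, which is (8). Finally, let $\sigma$ be the image under $h$ of the $2\pi$-periodic motion on $\Gamma$. Then $P(e,0)\nu_E=\sigma'$ on $\Gamma$, as required. ∎
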